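\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\avg}{\frac1p\sum_{j=1}^p}

\begin{document}

\title{Split to Mend: Calibrated Variational Bayes for Linear Regression with Proportionally Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

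\begin{abstract}
Raising the likelihood to a fraction, and choosing the fraction on split samples, has been proposed as a repair for the overconfidence of variational Bayes (VB). We study this idea in linear regression with $p$ covariates, $n\asymp p$ observations and a bounded product prior. We move the split inside the algorithm: each of $K\ge2$ folds is evaluated at a mean built from the messages of the other folds, and the fractions are read off the resulting residuals. No bootstrap or Onsager correction is used. We prove that, after any fixed number of sweeps and on average over coordinates, the method reduces the regression to Gaussian observations of the coefficients with consistently estimated variances. This holds for every design with i.i.d.\ sub-Gaussian rows and a known, well-conditioned second-moment matrix, under sub-Gaussian noise. The covariates may otherwise be arbitrarily dependent, and the Marchenko--Pastur law need not hold. We obtain asymptotically exact confidence intervals and, when the coefficients are drawn from the prior, marginals that are calibrated at all levels at once. Suppose further that the noise is Gaussian, the design is isotropic, its squared entries obey a law of large numbers, and $n/p$ exceeds a threshold that is at most $3$ and is $0$ for log-concave priors. Then the marginals approach the exact posterior marginals in average total variation as $p$, then the number of sweeps, and then $K$ grow. Under the same conditions, if the prior has at least three support points, no choice of fractions lets ordinary fractional VB do so.
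\end{abstract}

\noindent{\it Keywords:} Variational Bayes, fractional posterior, cross-fitting, credible interval calibration, proportional asymptotics

\section{Introduction}

Mean-field variational Bayes (VB) replaces a posterior distribution by a product measure that is cheap to compute \citep{blei}. Its credible intervals are often too short. \citet{liuli} propose to repair them with two tools. They raise the likelihood to a fraction $\omega$, as in \citet{yang}, and they select $\omega$ by sample splitting and the bootstrap, building on \citet{syring}. Their analysis concerns a parameter of fixed dimension.

The case for VB is strongest when the dimension is large, and there its defects go beyond scale. When the dimension is proportional to the sample size, the mean-field approximation can have the wrong location as well as the wrong spread \citep{ghorbani,qiu}. The established remedy is the Onsager correction, which appears in approximate message passing (AMP) and in the Thouless--Anderson--Palmer (TAP) free energy. For linear regression with an i.i.d.\ Gaussian design, it recovers the posterior marginals \citep{cflm}. The correction is derived from a random matrix model of the design, however, and it changes when that model changes. A fraction and a sample split use no such model. We ask whether these two tools can do the work of the Onsager correction.

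We show that they can, provided that the split is placed inside the coordinate updates. Our results concern linear regression with $n\asymp p$ and a bounded product prior. Each is an average over the $p$ coordinates.
\begin{enumerate}
\item \emph{Exact inference under sub-Gaussian assumptions alone.} For i.i.d.\ sub-Gaussian observations with a known, well-conditioned second-moment matrix, the algorithm produces asymptotically Gaussian, unbiased observations of the coefficients, together with their variances (Theorem~\ref{thm:gauss}). Two folds suffice. If the coefficients follow the prior, the variational marginals are calibrated (Theorem~\ref{thm:cal}).
\item \emph{Recovery of the posterior.} Assume also Gaussian noise, an isotropic design whose squared entries obey a law of large numbers, and $n/p$ above a threshold $\delta_*\le3$. After many sweeps, the marginals are within $O(K^{-1/2})$ of the exact posterior marginals in total variation (Theorem~\ref{thm:post}).
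\item \emph{Tempering alone is not enough.} In that setting, for priors with at least three support points, fixed points of ordinary fractional VB stay away from the posterior marginals, whatever fractions are used (Theorem~\ref{thm:nogo}).
\end{enumerate}
The first result is the main one. Existing Gaussian limits for iterative algorithms in this regime assume independent entries, an invariance, or a comparable structure in the design. To our knowledge, this is the first that holds for all sub-Gaussian rows with known second moments.

Section~\ref{sec:prelim} reviews fractional VB for regression. Section~\ref{sec:method} gives the algorithm and discusses earlier work. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:ex} applies them to two dependent designs. Section~\ref{sec:disc} discusses their limits. All proofs are in Section~\ref{sec:proof}.

\section{Preliminaries on Variational Bayes}\label{sec:prelim}

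We observe
\begin{equation}\label{eq:model}
y_i=x_i^\top\beta/\sqrt p+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $x_i,\beta\in\R^p$. Write $\delta=n/p$. The design matrix $X$ has rows $x_i^\top$ and columns $X_j$. The working model takes $\varepsilon_i\sim N(0,\sigma^2)$ and draws the $\beta_j$ independently from a nondegenerate prior $\Pi$ on $[-L,L]$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $G$ is a standard normal variable.

\subsection{Fractional Mean-Field Variational Bayes}

For $r\in\R$ and $\tau>0$, let
\[
Q_{r,\tau}(db)\propto\exp\{-(b-r)^2/(2\tau)\}\,\Pi(db),\qquad \eta(r,\tau)=\int b\,Q_{r,\tau}(db).
\]
Thus $Q_{r,\tau}$ is the posterior of one coefficient observed with $N(0,\tau)$ noise. Fractional VB maximizes $\omega\,\E_q\log p(y\mid X,\beta)-\KL(q\,\|\,\Pi^{\otimes p})$ over product measures $q=\prod_jq_j$. If $m$ is the mean of $q$, the coordinate update is
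\begin{equation}\label{eq:cavi}
q_j=Q_{r_j,\tau_j},\qquad r_j=m_j+\frac{\sqrt p}{|X_j|^2}X_j^\top\Big(y-\frac{Xm}{\sqrt p}\Big),\qquad \tau_j=\frac{\sigma^2p}{\omega_j|X_j|^2},
\end{equation}
with $\omega_j=\omega$. We allow a separate fraction $\omega_j>0$ for each coordinate.

\subsection{The Limitation in High Dimension}

For standardized, uncorrelated covariates we have $|X_j|^2\approx n$. The vector $(r_j)$ in \eqref{eq:cavi} is then close to
\begin{equation}\label{eq:R}
R(m)=m+\frac{\sqrt p}{n}X^\top\Big(y-\frac{Xm}{\sqrt p}\Big)
=\beta+\Big(\frac{X^\top X}{n}-I_p\Big)(\beta-m)+\frac{\sqrt p}{n}X^\top\varepsilon .
\end{equation}
Standard VB treats $r_j-\beta_j$ as $N(0,\sigma^2/\delta)$, which ignores the middle term. When $p\asymp n$, that term causes two errors. It adds variance, which a fraction $\omega<1$ can absorb. It also fails to be centered, because $m$ was fitted to the same $X$. Our method treats the first error by tempering and the second by splitting.

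\section{Calibration via Cross-Fitted Fractional VB}\label{sec:method}

\subsection{The Algorithm}

Let $\Sigma=\E x_ix_i^\top$ and $z_i=\Sigma^{-1}x_i$, so that $\E z_ix_i^\top=I_p$. Partition the observations into folds $J_1,\dots,J_K$ of size $n_0=n/K$, discarding fewer than $K$ observations if necessary. Put $\delta_K=\delta(K-1)/K$. Algorithm~\ref{alg} keeps one mean vector for each fold.

\begin{algorithm}[ht]
\caption{Cross-Fitted Fractional Variational Bayes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data, $\Sigma$, prior $\Pi$, number of folds $K\ge2$, last sweep $T\ge0$. Set $\hat m^0_{k,j}=\int b\,\Pi(db)$.
\FOR{$t=0,\dots,T$}
\STATE Residuals: $\hat\rho_i^t=y_i-x_i^\top\hat m_k^t/\sqrt p$ for $i\in J_k$
\STATE Messages: $\hat r_k^t=\hat m_k^t+(\sqrt p/n_0)\sum_{i\in J_k}z_i\hat\rho_i^t$
\STATE Variances: $\hat s_j^t=n^{-1}\sum_{i=1}^nz_{ij}^2(\hat\rho_i^t)^2$
\STATE Means, omitting the fold's own message: $\hat m_{k,j}^{t+1}=\eta\big((K-1)^{-1}\sum_{l\ne k}\hat r_{l,j}^t,\ \hat s_j^t/\delta_K\big)$
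\ENDFOR
\STATE Return $\hat r=K^{-1}\sum_k\hat r_k^T$, $\hat s_j=\hat s_j^T$ and $\hat q_j=Q_{\hat r_j,\hat s_j/\delta}$. (By convention $Q_{r,0}=\Pi$.)
\end{algorithmic}
\end{algorithm}

When $\Sigma=I_p$, this is the parallel form of \eqref{eq:cavi}, with squared column norms replaced by their expectations and with two changes. Each fold uses its own mean vector, and the fractions are
\[
\hat\omega_j=\sigma^2/\hat s_j .
\]
The value of $\sigma^2$ cancels and need not be known. For general $\Sigma$, the update of coordinate $j$ uses the partialled-out covariate $z_{ij}/(\Sigma^{-1})_{jj}$, and $\hat\omega_j=\sigma^2(\Sigma^{-1})_{jj}/\hat s_j$. Once the $z_i$ are formed, a sweep takes $O(np)$ operations and $Kp$ evaluations of $\eta$. There is no search over $\omega$ and no resampling.

The residuals are not held out in the usual sense. After two sweeps, $\hat m_k^t$ depends on fold $k$ through the messages of the other folds, so every observation is reused. With the variances held fixed, however, each route from fold $k$ back to $\hat m_k^t$ passes through the centered matrix $n_0^{-1}\sum_{i\in J_l}(z_ix_i^\top-I_p)$ of another fold $l$. We prove that alternating products of these matrices have negligible quadratic forms. This is what removes the need for a correction.

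\subsection{Related Literature}

The combination of a fraction with a sample split comes from \citet{liuli}. They use the split to tune $\omega$ and leave the variational updates unchanged. We do not use their theorems. \citet{krzakala} observed numerically that mean-field inference for compressed sensing improves greatly when the noise level is learned, which amounts to learning a fraction.

The rule that a message is not returned to its sender belongs to belief propagation. With one observation per fold, Algorithm~\ref{alg} resembles relaxed belief propagation \citep{rangan10}, the precursor of AMP \citep{dmm}. Expectation propagation over parts of a data set \citep{vehtari} and mini-batch AMP \citep{manoel} are also related. Orthogonal AMP \citep{maping} avoids Onsager terms by pairing trace-free matrices with divergence-free nonlinearities. Our folds supply analogues of both properties automatically.

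Gaussian limits for message passing are known for i.i.d.\ Gaussian matrices \citep{bm}, independent entries \citep{blm} and rotationally invariant designs \citep{vamp}. They extend to classes of structured matrices that behave like invariant ones \citep{dsl,wzf,gorini}. These results depend on the limiting spectrum or on finer invariants of the design. Theorem~\ref{thm:gauss} requires neither.

The closest result on posterior marginals is that of \citet{cflm}, who use the TAP free energy for i.i.d.\ Gaussian designs. For those designs they cover sampling ratios that our Theorem~\ref{thm:post} does not. See also \citet{saenz} on posterior marginals in generalized linear models. On the frequentist side, exact intervals from the debiased lasso with $n\asymp p$ use a Gaussian design and a degrees-of-freedom correction \citep{cmw}. Classical cross-fitting \citep{cherno} uses nuisance fits that are independent of the evaluation fold. Even then, covariances between folds need not vanish when $n\asymp p$ \citep{jiang}.

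Our proof combines leave-one-out expansions, in the spirit of \citet{elkaroui}, with Stein's method. The comparison with the exact posterior uses the area argument of \citet{montse} and the potential function known for Gaussian designs from \citet{reeves} and \citet{barbier}.

\section{Theoretical Results}\label{sec:theory}

Write $\dW$ for the Wasserstein-1 distance and $\dTV$ for the total variation distance.

\begin{assump}[Sub-Gaussian observations]\label{a1}
The pairs $(x_i,\varepsilon_i)$ are i.i.d.\ copies of $(x,\varepsilon)$, with $\E[x\varepsilon]=0$ and $\Var(\varepsilon\mid x)\ge1/L$. For all unit vectors $u$,
\[
\E\exp\{(u^\top x)^2/L^2\}\le2,\qquad \E\exp(\varepsilon^2/L^2)\le2 .
\]
The matrix $\Sigma$ is known and has smallest eigenvalue at least $1/L$. Finally, $1/L\le\delta\le L$ and $|\beta|\le L\sqrt p$.
\end{assump}

\begin{rmk}
No independence or symmetry is assumed among the coordinates of $x$, and its quadratic forms need not concentrate. The noise may be heteroscedastic. The regression function may be nonlinear, in which case $\beta$ defines the best linear predictor. No sparsity is needed, and $p$ may exceed $n$.
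\end{rmk}

\begin{thm}[Gaussian reduction and frequentist coverage]\label{thm:gauss}
Suppose Assumption~\ref{a1} holds with $\beta$ fixed, and fix $K\ge2$ and $T\ge0$. There are a constant $C=C(L,K,T)$ and nonrandom numbers $s_1,\dots,s_p\in[1/C,C]$ such that
\begin{equation}\label{eq:main}
\avg\dW\big(\hat r_j-\beta_j,\ N(0,s_j/\delta)\big)\le Cp^{-1/5},\qquad \E\max_j|\hat s_j-s_j|\le Cp^{-1/5}.
\end{equation}
Moreover,
\begin{equation}\label{eq:freq}
\avg\sup_{0<\alpha<1}\Big|\Pb\Big(|\hat r_j-\beta_j|\le\Phi^{-1}(1-\alpha/2)\sqrt{\hat s_j/\delta}\Big)-(1-\alpha)\Big|\le Cp^{-1/10}.
\end{equation}
\end{thm}

\begin{rmk}
The interval in \eqref{eq:freq} is the credible interval obtained by using a flat prior in the last line of Algorithm~\ref{alg}. The absolute value is inside the average, so coverage is asymptotically exact for all but $o(p)$ individual coordinates. The prior $\Pi$ need not describe $\beta$. It affects the intervals through $s_j$, which is the mean of $z_j^2$ times the squared prediction error on a new observation. The variance is $s_jp/n$, with the full sample size $n$ in the denominator.
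\end{rmk}

When the prior does describe the coefficients, the distributions $\hat q_j$ themselves are calibrated.

\begin{thm}[Calibration]\label{thm:cal}
Suppose Assumption~\ref{a1} holds, and the $\beta_j$ are i.i.d.\ from $\Pi$ and independent of the $(x_i,\varepsilon_i)$. Fix $K\ge2$ and $T\ge0$. Let $\psi_j(b,q)$ be measurable functions with $|\psi_j|\le1$ and $|\psi_j(b,q)-\psi_j(b,q')|\le\dTV(q,q')$. Then, with $C=C(L,K,T)$,
\begin{equation}\label{eq:cal}
\avg\Big|\E\,\psi_j(\beta_j,\hat q_j)-\E\int\psi_j(b,\hat q_j)\,\hat q_j(db)\Big|\le Cp^{-1/5}.
\end{equation}
In particular, let $h$ be any measurable function whose law under $\Pi$ has no atoms, and let $\mathcal C_j(\alpha)$ be the equal-tailed $1-\alpha$ credible interval for $h(\beta_j)$ under $\hat q_j$. Then
\begin{equation}\label{eq:cred}
\avg\sup_{0<\alpha<1}\big|\Pb\{h(\beta_j)\in\mathcal C_j(\alpha)\}-(1-\alpha)\big|\le Cp^{-1/10}.
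\end{equation}
\end{thm}

\begin{rmk}
A single run serves every $h$ and every level. Since $\psi_j$ may depend on the reported distribution, \eqref{eq:cal} also covers selection based on $\hat q_j$. For example, under a spike-and-slab prior, take $\psi_j(b,q)=1\{b\ne0\}f(q(\{0\}))$ with $f$ Lipschitz. This shows that the reported inclusion probabilities are calibrated.
\end{rmk}

Calibration does not by itself make a method informative: the prior is also calibrated. We therefore compare $\hat q_j$ with the exact posterior marginal $P_j=\Pb(\beta_j\in\cdot\mid X,y)$.

\begin{assump}[Well-specified isotropic model]\label{a2}
Assumption~\ref{a1} holds with $\Sigma=I_p$. The design, the noise $\varepsilon_i\sim N(0,\sigma^2)$ and the coefficients $\beta\sim\Pi^{\otimes p}$ are independent. The prior and $\sigma^2$ are fixed, and $n/p$ converges to a limit, again denoted by $\delta$. Finally,
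\[
\kappa_p:=\sup_{c\in[-1,1]^p}\Var\Big(\avg c_jx_j^2\Big)\longrightarrow0,
\]
where $x_j$ here denotes the $j$th coordinate of the generic row $x$.
\end{assump}

The last condition holds for independent coordinates, and it holds for every design with entries $\pm1$. For $b\sim\Pi$ independent of $G$, define
\[
\mmse(\gamma)=\E\Var(b\mid\sqrt\gamma\,b+G),\qquad \phi(\gamma)=\gamma\{\sigma^2+\mmse(\gamma)\},
\]
and let $\delta_*=\sup\{\phi(\gamma):\phi'(\gamma)\le0\}$, with $\sup\emptyset=0$. We show in Lemma~\ref{lem:scalar} that $\delta_*\le3$, and that $\delta_*=0$ if $\Pi$ has a log-concave density. For $\delta>\delta_*$, the equation $e=\mmse(\delta/(\sigma^2+e))$ has a unique solution $e_*=e_*(\delta)$. Define also
\begin{equation}\label{eq:se}
e_0=\Var_\Pi(b),\qquad e_{t+1}=\mmse\{\delta_K/(\sigma^2+e_t)\}.
\end{equation}

\begin{thm}[Recovery of the posterior marginals]\label{thm:post}
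Suppose Assumption~\ref{a2} holds and $\delta>\delta_*$. For all $K\ge2$ and $T\ge0$,
\[
\limsup_{p\to\infty}\avg\E\,\dTV(\hat q_j,P_j)\le\frac12\Big(\log\frac{\sigma^2+e_T}{\sigma^2+e_*}\Big)^{1/2}.
\]
As $T\to\infty$, the right side converges to a limit that is $O(K^{-1/2})$.
\end{thm}

\begin{rmk}
The proof shows that the fractions $\hat\omega_j$ approach $\sigma^2/(\sigma^2+e_T)$. In the limit of many sweeps and folds, the correct fraction is therefore the ratio of the noise variance to the Bayes prediction error. It is strictly less than one, so tempering is still needed after splitting.
\end{rmk}

The last theorem shows that splitting is still needed after tempering.

\begin{thm}[Fractions alone cannot recover the posterior]\label{thm:nogo}
Suppose Assumption~\ref{a2} holds, $\delta>\delta_*$, and the support of $\Pi$ has at least three points. Let $q=\prod_jq_j$ be any measurably chosen fixed point of \eqref{eq:cavi}, with arbitrary data-dependent fractions $\omega_1,\dots,\omega_p>0$. Then
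\[
\liminf_{p\to\infty}\avg\E\,\dTV(q_j,P_j)>0 .
\]
\end{thm}

\begin{rmk}
This includes the global maximizer of the fractional objective, under any rule for selecting $\omega$. The theorem concerns the marginal distributions. It does not exclude tuning $\omega$ to reach one prescribed coverage level.
\end{rmk}

\section{Two Examples: Unlabelled Subpopulations and Dependent Binary Covariates}\label{sec:ex}

\subsection{Unlabelled Subpopulations}

Let each observation have an unobserved label $g$, with $x\mid g\sim N(0,\Sigma_g)$. Suppose the $\Sigma_g$ have bounded norms and $\Sigma=\E\Sigma_g$ is known and well conditioned. The design conditions of Assumption~\ref{a1} then hold. There may be any number of groups, and the $\Sigma_g$ need not commute. Theorems~\ref{thm:gauss} and~\ref{thm:cal} apply, although the algorithm sees neither the labels nor the $\Sigma_g$.

Such designs need not have the Marchenko--Pastur spectrum. If $\Sigma_g=a_gI_p$ with $\E a_g=1$, then $p^{-1}\E\tr(X^\top X/n)^2=1+\E a_g^2/\delta+o(1)$, whereas the Marchenko--Pastur value is $1+1/\delta$. The estimated fractions adjust to this heterogeneity without being told about it.

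\subsection{Dependent Binary Covariates}

Let $p$ be even, and let $\chi,\xi_1,\dots,\xi_{p/2}$ be independent uniform signs. Take $x=(\xi_1,\chi\xi_1,\xi_2,\chi\xi_2,\dots)^\top$. This vector is isotropic, and conditioning on $\chi$ shows that it is sub-Gaussian. The average product of its paired coordinates equals $\chi$, so its quadratic forms do not concentrate. Nevertheless $\kappa_p=0$, and the design meets the conditions of all four theorems.

\section{Discussion}\label{sec:disc}

In linear regression with $n\asymp p$, a fraction and a sample split can replace the Onsager correction. The resulting Gaussian limit holds for sub-Gaussian designs about which only the second moments are known.

The results have limits. They concern one coordinate at a time, allow $o(p)$ exceptional coordinates, and say nothing about dense contrasts. The numbers of folds and sweeps are fixed as $p$ grows, and our constants increase with both. We have not optimized the rates or studied finite-sample performance numerically. Recovery of the exact marginals is proved only under Assumption~\ref{a2} with $\delta>\delta_*$. Natural next steps are to estimate $\Sigma$ from unlabelled covariates, and to treat the mixture models considered by \citet{liuli}, where the messages are nonlinear in the mean.

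\section{Proof}\label{sec:proof}

\subsection{Notation and a Reference Iteration}

Until the end of Section~\ref{sec:p1}, $\beta$ is fixed and Assumption~\ref{a1} holds. For a random scalar, vector or matrix $A$, write $A\prec u$, or $A=O_\prec(u)$, if
\[
(\E|A|^\mu)^{1/\mu}\le C_{\mu,\nu}\,p^\nu u\qquad\text{for all }\mu\ge1,\ \nu>0,
\]
uniformly in the indices on which $A$ depends. Such bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over $O(p^2)$ indices. In particular, $A\prec p^{-1/4}$ implies $\E|A|\le Cp^{-1/5}$.

We use Theorem 5.39 of \citet{vershynin}. If an $n\times p$ matrix $A$ has independent isotropic sub-Gaussian rows, then with probability at least $1-2\exp(-cu^2)$,
\begin{equation}\label{eq:sv}
\big||Av|-\sqrt n\big|\le C\sqrt p+u\qquad\text{for all unit vectors }v,
\end{equation}
where $c$ and $C$ depend only on the sub-Gaussian norm. Hence $X\prec\sqrt p$. We also have $x_i,z_i\prec\sqrt p$ and $z_{ij},\varepsilon_i\prec1$. By conditioning,
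\begin{equation}\label{eq:indep}
x_i^\top A\prec u\quad\text{and}\quad z_i^\top A\prec u\qquad\text{for any vector }A\prec u\text{ independent of observation }i.
\end{equation}

For $\tau$ in a compact subset of $(0,\infty)$, the first two $r$-derivatives of $\eta(r,\tau)$ are bounded, since they are multiples of cumulants of $Q_{r,\tau}$. For such $\tau$, and all $r,r'\in\R$ and $\tau'\ge0$,
\begin{equation}\label{eq:lip}
\dTV(Q_{r,\tau},Q_{r',\tau'})+|\eta(r,\tau)-\eta(r',\tau')|\le C\{|r-r'|+(1+|r|)|\tau-\tau'|\}.
\end{equation}
Indeed, the left side is bounded, so we may assume $|\tau-\tau'|\le\tau/2$. It then suffices to compare the two log densities on $[-L,L]$.

We first analyze a version of Algorithm~\ref{alg} with nonrandom variances. For nonrandom $\Delta$ with $|\Delta|\le2L\sqrt p$, let
\[
\lambda_j(\Delta)=\E\big[z_{1j}^2(\varepsilon_1+x_1^\top\Delta/\sqrt p)^2\big].
\]
This is a quadratic function of $\Delta$. By Assumption~\ref{a1},
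\begin{equation}\label{eq:lam}
1/C\le\lambda_j\le C,\qquad|\nabla\lambda_j|\le C/\sqrt p,\qquad|\nabla^2\lambda_j|\le C/p .
\end{equation}
The lower bound uses $\Var(\varepsilon\mid x)\ge1/L$. Put
\begin{equation}\label{eq:W}
W_k=\frac1{n_0}\sum_{i\in J_k}(z_ix_i^\top-I_p),\qquad \zeta_k=\frac{\sqrt p}{n_0}\sum_{i\in J_k}z_i\varepsilon_i .
\end{equation}
The \emph{reference iteration} starts from $m_k^0=\hat m_k^0$ and sets
\begin{equation}\label{eq:ref}
\begin{gathered}
\Delta_k^t=\beta-m_k^t,\qquad v_k^t=W_k\Delta_k^t+\zeta_k,\qquad s_j^t=\E\lambda_j(\Delta_1^t),\\
m_{k,j}^{t+1}=\eta\Big(\beta_j+\frac1{K-1}\sum_{l\ne k}v_{l,j}^t,\ \frac{s_j^t}{\delta_K}\Big).
\end{gathered}
\end{equation}
Its residuals are $\rho_i^t=\varepsilon_i+x_i^\top\Delta_k^t/\sqrt p$ for $i\in J_k$. Its messages are
\[
r_k^t=\beta+v_k^t=m_k^t+\frac{\sqrt p}{n_0}\sum_{i\in J_k}z_i\rho_i^t .
\]
We have $W_k\prec1$ and $v_k^t\prec\sqrt p$. By the symmetry of the folds, $s_j^t=\E\lambda_j(\Delta_k^t)$ for every $k$.

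For a set $S$ of boundedly many observations, the \emph{$S$-system} omits the terms $i\in S$ from \eqref{eq:W}. It then runs \eqref{eq:ref} with the numbers $s_j^t$ left unchanged, so it is independent of the observations in $S$. Given $S$ and $i\notin S$, a tilde marks the corresponding quantity in the $(S\cup\{i\})$-system. In particular, $\tilde\rho_i^t=\varepsilon_i+x_i^\top\tilde\Delta_k^t/\sqrt p$ for $i\in J_k$.

Let $U=\sum_lc_lv_l^t$, where $t\le T$ and $c\in\R^K$ is nonrandom and bounded. In the following definitions the functions $f_j$ are nonrandom, and all bounds on them are uniform in $j$ and $p$.
\begin{itemize}
\item A \emph{diagonal factor} is a matrix $\diag\{f_j(U_j)\}$ with $f_j$ bounded and Lipschitz.
\item A \emph{smooth statistic} at time $t$ with weights $c$ is a vector $F=(f_j(U_j))_j$ with $f_j'$ bounded and Lipschitz. We write $D_F=\diag\{f_j'(U_j)\}$.
\item A \emph{word} of length $d\ge0$ is a product $D_0W_{l_1}D_1\cdots W_{l_d}D_d$, where the $D$'s are diagonal factors and consecutive indices among $l_1,\dots,l_d$ are distinct.
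\end{itemize}
Every word of bounded length is $O_\prec(1)$. The mean $m_k^{t+1}$ is a smooth statistic at time $t$ \emph{with $c_k=0$}. This is the property that cross-fitting provides.

\subsection{The Effect of One Observation}

\begin{lem}\label{lem:loo}
In any $S$-system, let $i\in J_k\setminus S$, $a=(\sqrt p/n_0)z_i$ and $t\le T$.

(a) We have $\rho_i^t\prec1$ and $v_l^t-\tilde v_l^t\prec1$, and each coordinate of $v_l^t-\tilde v_l^t$ is $O_\prec(p^{-1/2})$. Hence $D-\tilde D\prec p^{-1/2}$ for every diagonal factor $D$.

(b) For a smooth statistic $F$ at time $t$ with weights $c$,
\begin{equation}\label{eq:lin}
F-\tilde F=c_k\tilde D_Fa\,\rho_i^t+\sum_N\tilde Na\,\rho_i^{t(N)}+O_\prec(p^{-1/2}).
\end{equation}
The sum is over a bounded, nonrandom list of words of lengths between $1$ and $t$. Each has $t(N)<t$, and its first index satisfies $c_{l_1}\ne0$.
\end{lem}

\begin{proof}
We use induction on $t$. The difference $m_l^t-\tilde m_l^t$ is zero if $t=0$. Otherwise it has the expansion \eqref{eq:lin} at time $t-1$, with $c_l=0$. In both cases it is $O_\prec(1)$. Since $\tilde\rho_i^t\prec1$ by \eqref{eq:indep}, it follows that
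\[
\rho_i^t=\tilde\rho_i^t-x_i^\top(m_k^t-\tilde m_k^t)/\sqrt p\prec1 .
\]
Subtracting the two recursions gives the identity
\[
v_l^t-\tilde v_l^t=-\tilde W_l(m_l^t-\tilde m_l^t)+1\{l=k\}\big(a\rho_i^t-\Delta_k^t/n_0\big).
\]
Here $\Delta_k^t/n_0\prec p^{-1/2}$. No word in the expansion of $m_l^t-\tilde m_l^t$ has first index $l$, so multiplying it on the left by $W_l$ gives another word. Therefore
\begin{equation}\label{eq:u}
v_l^t-\tilde v_l^t=1\{l=k\}a\rho_i^t+\sum_N\tilde Na\,\rho_i^{t(N)}+O_\prec(p^{-1/2}),
\end{equation}
where the words have first index $l$ and lengths between $1$ and $t$. The rows of $\tilde N$ are independent of observation $i$. By \eqref{eq:indep}, each coordinate of $\tilde Na$ is thus $O_\prec(p^{-1/2})$, and the same is true of $a$. This proves (a).

By Taylor's theorem, $F-\tilde F-\tilde D_F(U-\tilde U)$ has norm at most $C|U-\tilde U|\max_j|U_j-\tilde U_j|$, which is $O_\prec(p^{-1/2})$. Inserting \eqref{eq:u} proves (b).
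\end{proof}

\begin{lem}\label{lem:avg}
Let $Z$ be an average of random variables $\xi_i$. Suppose that for each $i$ there are a $\sigma$-field $\mathcal F_i$, an $\mathcal F_i$-measurable variable $\tilde Z_i$, and a variable $\tilde\xi_i\prec1$ such that
\[
\E[\tilde\xi_i\mid\mathcal F_i]=0,\qquad\xi_i-\tilde\xi_i\prec p^{-1/4},\qquad Z-\tilde Z_i\prec p^{-1/2}.
\]
Then $Z\prec p^{-1/4}$.
\end{lem}

\begin{proof}
Let $\mu$ be even and $0<\nu<1/4$. Put $w=(\E Z^\mu)^{1/\mu}$ and $u=p^{\nu-1/4}$. Since $\E[\tilde Z_i^{\mu-1}\tilde\xi_i]=0$, the moment $\E Z^\mu$ is the average over $i$ of
\[
\E[Z^{\mu-1}(\xi_i-\tilde\xi_i)]+\E[(Z^{\mu-1}-\tilde Z_i^{\mu-1})\tilde\xi_i].
\]
H\"older's inequality gives $w^\mu\le Cw^{\mu-1}u+C(w+u)^{\mu-2}u^2$. Hence $w\le Cu$.
\end{proof}

The next lemma is the central estimate. It takes the place of the concentration of quadratic forms, which we have not assumed.

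\begin{lem}\label{lem:word}
Let $N$ be a word of fixed length $d\ge1$ in an $S$-system. Let $(x,z)$ be a copy of $(x_1,z_1)$ independent of the observations used by that system. Then, for $w=x$ and for $w=z$,
\[
w^\top Nz/p\prec p^{-1/4}.
\]
\end{lem}

\begin{proof}
We use induction on $d$, simultaneously for all fixed bounds on $|S|$. Write $N=D_0W_lM$. The word $M$ has length $d-1$, and its first index, if it has one, differs from $l$. Then
\[
Z:=\frac{w^\top Nz}{p}=\frac1{n_0}\sum_{i\in J_l\setminus S}\xi_i,\qquad
\xi_i=\frac{(w^\top D_0z_i)(x_i^\top Mz)-w^\top D_0Mz}{p}.
\]
Up to a factor tending to one, this is an average. Obtain $\tilde\xi_i$ and $\tilde Z_i$ by replacing $D_0$, $M$ and $N$ with their versions without observation $i$. Let $\mathcal F_i$ be generated by $(x,z)$ and the observations of the system other than $i$. Then $\tilde\xi_i\prec1$ by \eqref{eq:indep}, and $\E[\tilde\xi_i\mid\mathcal F_i]=0$ because $\E z_ix_i^\top=I_p$. It remains to check the last two conditions of Lemma~\ref{lem:avg}.

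Let $A$ be any word, and replace its factors one at a time. Lemma~\ref{lem:loo}(a) and the identity $W_l-\tilde W_l=(z_ix_i^\top-I_p)/n_0$ give
\begin{equation}\label{eq:tele}
A-\tilde A=\frac1{n_0}\sum_{A=A_1W_lA_2}\tilde A_1z_i\,x_i^\top A_2+O_\prec(p^{-1/2}),
\end{equation}
where the sum runs over the occurrences of $W_l$ in $A$. The pair $(x,z)$ is independent of everything in \eqref{eq:tele}, including observation $i$. By \eqref{eq:indep}, both $w^\top\tilde A_1z_i$ and $x_i^\top A_2z$ are $O_\prec(\sqrt p)$. Thus
\begin{equation}\label{eq:stab}
w^\top(A-\tilde A)z/p\prec p^{-1/2}.
\end{equation}
Taking $A=N$ gives $Z-\tilde Z_i\prec p^{-1/2}$. Taking $A=D_0M$ controls the second term of $\xi_i$.

For the first term of $\xi_i$, note that $(D_0-\tilde D_0)z_i\prec1$. Hence $w^\top(D_0-\tilde D_0)z_i\prec1$ by \eqref{eq:indep}. Next apply \eqref{eq:tele} to $M$:
\[
x_i^\top(M-\tilde M)=\sum_{M=M_1W_lM_2}\frac{x_i^\top\tilde M_1z_i}{n_0}\,x_i^\top M_2+O_\prec(1).
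\]
The first index of $M$ is not $l$, so each $M_1$ has length at least $1$ and less than $d$. The induction hypothesis applies to $\tilde M_1$ in the $(S\cup\{i\})$-system, with $(x_i,z_i)$ as the independent pair. It gives $x_i^\top\tilde M_1z_i/n_0\prec p^{-1/4}$. Therefore $x_i^\top(M-\tilde M)\prec p^{1/4}$, and by \eqref{eq:indep} also $x_i^\top(M-\tilde M)z\prec p^{1/4}$. When $d\le2$ the sum is empty, and no induction is needed.

Both factors in the first term of $\xi_i$ are $O_\prec(\sqrt p)$. We conclude that $\xi_i-\tilde\xi_i\prec p^{-1/4}$, and Lemma~\ref{lem:avg} applies.
\end{proof}

From now on $S=\emptyset$. Let $i\in J_k$ and $w\in\{x_i,z_i\}$. Multiply \eqref{eq:lin} by $w^\top/\sqrt p$, and apply Lemma~\ref{lem:word} in the $\{i\}$-system. Every word in the sum is negligible, which leaves
\begin{equation}\label{eq:key}
\frac{w^\top(F-\tilde F)}{\sqrt p}=c_k\,\frac{w^\top\tilde D_Fz_i}{n_0}\,\rho_i^t+O_\prec(p^{-1/4}).
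\end{equation}
For $F=m_k^t$ we have $c_k=0$, and so
\begin{equation}\label{eq:held}
\rho_i^t-\tilde\rho_i^t\prec p^{-1/4}.
\end{equation}
Thus each residual behaves as though its observation had been held out.

\subsection{Proofs of Theorems~\ref{thm:gauss} and~\ref{thm:cal}}\label{sec:p1}

\begin{lem}\label{lem:stein}
Let $t\le T$.

(a) For every $j$, $\;n^{-1}\sum_iz_{ij}^2(\rho_i^t)^2-s_j^t\prec p^{-1/4}$.

(b) Let $U=\sum_lc_lv_l^t$ with $1/C\le|c|\le C$, and let $\theta_j=K|c|^2s_j^t/\delta$. Then
\[
\avg\dW\{U_j,N(0,\theta_j)\}\le Cp^{-1/5}.
\]
\end{lem}

\begin{proof}
We drop the superscript $t$. Delete any one observation. By \eqref{eq:lam},
\[
\lambda_j(\Delta_k)-\lambda_j(\tilde\Delta_k)=-\nabla\lambda_j(\tilde\Delta_k)^\top(m_k-\tilde m_k)+O_\prec(1/p).
\]
The gradient has norm at most $C/\sqrt p$ and is independent of the deleted observation. By \eqref{eq:lin} and \eqref{eq:indep}, the right side is $O_\prec(1/p)$. The $n$ increments of the Doob martingale of $\lambda_j(\Delta_k)$ are therefore $O_\prec(1/p)$. Burkholder's inequality yields
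\begin{equation}\label{eq:conc}
\lambda_j(\Delta_k)-s_j\prec p^{-1/2},\qquad\lambda_j(\tilde\Delta_k)-s_j\prec p^{-1/2}.
\end{equation}

(a) Apply Lemma~\ref{lem:avg} to the average $Z$ over $i\in J_k$ of $\xi_i=z_{ij}^2\rho_i^2-\lambda_j(\Delta_k)$. Take $\mathcal F_i$ to be generated by the other observations, and $\tilde\xi_i=z_{ij}^2\tilde\rho_i^2-\lambda_j(\tilde\Delta_k)$. This has conditional mean zero, and $\xi_i-\tilde\xi_i\prec p^{-1/4}$ by \eqref{eq:held}. Form $\tilde Z_i$ by omitting term $i$ and replacing $\Delta_k$ with $\tilde\Delta_k$. The vector of residuals has norm $O_\prec(\sqrt p)$, and the replacement changes it by at most $|X(m_k-\tilde m_k)|/\sqrt p\prec1$. Hence $Z-\tilde Z_i\prec p^{-1/2}$. Now use \eqref{eq:conc} and average over $k$.

(b) Let $h_1,\dots,h_p$ be $1$-Lipschitz. The Stein equation
\[
\theta_jf_j'(u)-uf_j(u)=h_j(u)-\E h_j(\sqrt{\theta_j}\,G)
\]
has a solution for which $f_j$, $f_j'$ and the Lipschitz constant of $f_j'$ are bounded by $C$ \citep[Lemma 2.4]{cgs}. Thus $F=(f_j(U_j))_j$ is a smooth statistic with $|F|\le C\sqrt p$. We have
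\[
\frac{F^\top v_k}{p}=\frac1{n_0}\sum_{i\in J_k}\Big\{\frac{z_i^\top F}{\sqrt p}\rho_i-\frac{F^\top\Delta_k}{p}\Big\}.
\]
By \eqref{eq:key}, \eqref{eq:held} and Lemma~\ref{lem:loo}, the term in braces equals
\[
\frac{z_i^\top\tilde F}{\sqrt p}\tilde\rho_i-\frac{\tilde F^\top\tilde\Delta_k}{p}+\frac{c_k}{n_0}\sum_jf_j'(\tilde U_j)z_{ij}^2\tilde\rho_i^2+O_\prec(p^{-1/4}).
\]
Take the expectation over observation $i$. It sends $z_i\tilde\rho_i$ to $\tilde\Delta_k/\sqrt p$, so the first two terms cancel. The third term becomes $(c_k/n_0)\sum_jf_j'(\tilde U_j)\lambda_j(\tilde\Delta_k)$. By \eqref{eq:conc} and Lemma~\ref{lem:loo}(a), this is $(c_k/n_0)\sum_jf_j'(U_j)s_j+O_\prec(p^{-1/2})$. Multiply by $c_k$, sum over $k$, and use $p/n_0=K/\delta$ to get
\[
\Big|\avg\E\{U_jf_j(U_j)-\theta_jf_j'(U_j)\}\Big|\le Cp^{-1/5}.
\]
The $h_j$ can be chosen separately for each $j$, so (b) follows from the dual formula for $\dW$.
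\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We claim that, for $t\le T$,
\begin{equation}\label{eq:comp}
\hat m_k^t-m_k^t\prec p^{1/4},\qquad\hat r_k^t-r_k^t\prec p^{1/4},\qquad\max_j|\hat s_j^t-s_j^t|\prec p^{-1/4}.
\end{equation}
The first bound is trivial at $t=0$. Suppose it holds at time $t$. The second follows from $\hat r_k^t-r_k^t=-W_k(\hat m_k^t-m_k^t)$. The residual vectors likewise satisfy $\hat\rho^t-\rho^t\prec p^{1/4}$. Therefore
\[
\Big|\hat s_j^t-\frac1n\sum_iz_{ij}^2(\rho_i^t)^2\Big|\le\frac{\max_iz_{ij}^2}{n}\,|\hat\rho^t-\rho^t|\,|\hat\rho^t+\rho^t|\prec p^{-1/4},
\]
and Lemma~\ref{lem:stein}(a) gives the third bound. Finally, \eqref{eq:lip} and $r_k^t\prec\sqrt p$ give the first bound at time $t+1$.

Take $s_j=s_j^T$. Lemma~\ref{lem:stein}(b) with all $c_l=1/K$, together with \eqref{eq:comp}, proves \eqref{eq:main}.

For \eqref{eq:freq}, replace $\hat s_j$ by $\max(\hat s_j,s_j/2)$. The two differ with probability at most $Cp^{-1/5}$. After this replacement, the studentized error differs from $(\hat r_j-\beta_j)/\sqrt{s_j/\delta}$ by at most $C|\hat r_j-\beta_j||\hat s_j-s_j|$. The average of this quantity over $j$ is $O_\prec(p^{-1/4})$. So the average Wasserstein distance of the studentized errors to $N(0,1)$ is at most $Cp^{-1/5}$. The Kolmogorov distance to a law with bounded density is at most $C\dW^{1/2}$. Jensen's inequality completes the proof.
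\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
The number $s_j$ depends on $\beta$. We first show that it carries almost no information about $\beta_j$. Run the reference iteration for $\beta,\beta'\in[-L,L]^p$ with the same $(x_i,\varepsilon_i)$. Then
\[
m_k^t(\beta)-m_k^t(\beta')\prec|\beta-\beta'|,\qquad\max_j|s_j^t(\beta)-s_j^t(\beta')|\prec|\beta-\beta'|/\sqrt p .
\]
Indeed, the first bound is trivial at $t=0$. It implies the second by \eqref{eq:lam}, and the two together imply the first at time $t+1$ by \eqref{eq:ref} and \eqref{eq:lip}. Let $s_j^\circ$ be the value of $s_j$ when $\beta_j$ is replaced by zero. It is independent of $\beta_j$, and $|s_j-s_j^\circ|\le Cp^{-1/4}$.

Take $G$ independent of $\beta$, and define
\[
q_j^\circ=Q_{\beta_j+\sqrt{s_j^\circ/\delta}\,G,\ s_j^\circ/\delta}.
\]
Both $\psi_j(\beta_j,q)$ and $\int\psi_j(b,q)\,q(db)$ are Lipschitz in $q$ for total variation. Condition on $\beta$ and apply \eqref{eq:lip}, \eqref{eq:comp} and \eqref{eq:main}. Replacing $\hat q_j$ by $q_j^\circ$ then changes the left side of \eqref{eq:cal} by at most $Cp^{-1/5}$. But $q_j^\circ$ is exactly the conditional law of $\beta_j$ given the other coefficients and $\beta_j+\sqrt{s_j^\circ/\delta}\,G$. So the left side vanishes after the replacement, which proves \eqref{eq:cal}.

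For \eqref{eq:cred}, let $H(b,q)=q\{b':h(b')\le h(b)\}$. If $b\sim\hat q_j$, then $H(b,\hat q_j)$ is uniform on $[0,1]$. Apply \eqref{eq:cal} with $\psi_j=f_j\circ H$, where $f_j$ is $1$-Lipschitz and $f_j(0)=0$. The average Wasserstein distance of $H(\beta_j,\hat q_j)$ to the uniform law is then at most $Cp^{-1/5}$. Since $\hat q_j$ is equivalent to $\Pi$, the coverage event agrees almost surely with $\{\alpha/2\le H(\beta_j,\hat q_j)\le1-\alpha/2\}$. Pass to the Kolmogorov distance as before.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:post} and~\ref{thm:nogo}}

Assumption~\ref{a2} is now in force. Write $\MI$ for mutual information, $\mathcal D=(X,y)$, and $\iota(\gamma)=\MI(b;\sqrt\gamma\,b+G)$. We use two identities for the Gaussian channel with a bounded input. First, the $\gamma$-derivative of the mutual information is half the minimum mean squared error, for scalar or vector inputs \citep{gsv}. In particular,
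\begin{equation}\label{eq:immse}
\iota'(\gamma)=\mmse(\gamma)/2\le1/(2\gamma).
\end{equation}
Second, $\mmse$ is smooth and $\mmse'(\gamma)=-\E[\Var(b\mid\sqrt\gamma\,b+G)^2]$ \citep{gwsv}. Define
\[
g(e)=\tfrac12\log(1+e/\sigma^2),\qquad\Psi(e,\delta)=\iota\Big(\frac{\delta}{\sigma^2+e}\Big)+\delta\{g(e)-eg'(e)\}.
\]

\begin{lem}\label{lem:scalar}
We have $\delta_*\le3$, and $\delta_*=0$ if $\Pi$ has a log-concave density. For $\delta>\delta_*$, the solution $e_*(\delta)$ is unique and continuously differentiable. The function $\Psi(\cdot,\delta)$ is strictly decreasing before $e_*$ and strictly increasing after it, and $\Psi_*(\delta):=\Psi(e_*,\delta)$ has derivative $g(e_*)$. Finally, $e_t\ge e_*(\delta)$ for all $t$, and $e_t\to e_*(\delta_K)$ if $\delta_K>\delta_*$.
\end{lem}

\begin{proof}
Let $Y=\sqrt\gamma\,b+G$ and $V=\gamma\Var(b\mid Y)=\Var(G\mid Y)$. Then $\gamma\phi'(\gamma)=\phi(\gamma)-\E V^2$. Since $V\le\E[G^2\mid Y]$, we have $\E V^2\le3$, and so $\delta_*\le3$. For a log-concave prior, the Brascamp--Lieb inequality gives $V\le1$. Then $\gamma\phi'=\gamma\sigma^2+\E V-\E V^2>0$.

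Solutions $e$ correspond to roots of $\phi(\gamma)=\delta$ through $\gamma=\delta/(\sigma^2+e)$. If $\delta>\delta_*$, then $\phi'>0$ at each root. As $\phi(0)=0$ and $\phi(\infty)=\infty$, there is exactly one root, and it is continuously differentiable in $\delta$. Differentiation gives
\[
\partial_e\Psi=\frac{\delta\{e-\mmse(\delta/(\sigma^2+e))\}}{2(\sigma^2+e)^2},\qquad\partial_\delta\Psi(e_*,\delta)=g(e_*).
\]
The first expression is negative at $e=0$ and positive for large $e$. This proves the claims about $\Psi$.

The map in \eqref{eq:se} is increasing and bounded by $e_0$. Its value at $e_*(\delta)$ is at least $e_*(\delta)$. Hence $e_t$ decreases to a fixed point of that map and stays above $e_*(\delta)$.
\end{proof}

\begin{lem}\label{lem:se}
Fix $K$ and $T$. For $t\le T$, as $p\to\infty$,
\[
\frac1p\E|\beta-\hat m_k^t|^2\to e_t,\qquad\avg\E|s_j^t-\sigma^2-e_t|\to0 .
\]
Let $\gamma_T=\delta/(\sigma^2+e_T)$. Suppose $f(b,r)$ is measurable, uniformly Lipschitz in $r$, and bounded at $r=0$. Then
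\begin{equation}\label{eq:joint}
\avg\E f(\beta_j,\hat r_j)\to\E f(b,b+G/\sqrt{\gamma_T}).
\end{equation}
\end{lem}

\begin{proof}
Let $E_t(\beta)=\E[|\Delta_1^t|^2\mid\beta]/p$, and let $x$ be a new row. Conditionally on $\beta$,
\[
s_j^t-\sigma^2-E_t(\beta)=\E\big[(x_j^2-1)(x^\top\Delta_1^t)^2/p\big].
\]
Multiply by the sign of the left side, average over $j$, and apply the Cauchy--Schwarz inequality. This gives
\[
\avg|s_j^t-\sigma^2-E_t(\beta)|\le C\sqrt{\kappa_p}.
\]
Next use Lemma~\ref{lem:stein}(b) with $c_1=0$ and the other weights equal to $1/(K-1)$. It gives $E_{t+1}(\beta)=p^{-1}\sum_j\Gamma(\beta_j,s_j^t/\delta_K)+O(p^{-1/5})$, where
\[
\Gamma(u,\tau)=\E\{u-\eta(u+\sqrt\tau G,\tau)\}^2 .
\]
The function $\Gamma$ is bounded, it is locally Lipschitz in $\tau$ uniformly in $u\in[-L,L]$, and $\int\Gamma(u,\tau)\,\Pi(du)=\mmse(1/\tau)$. Induction and the law of large numbers show that $E_t(\beta)\to e_t$ in $L^1$. The first two claims follow, using \eqref{eq:comp}. The last follows from \eqref{eq:main}.
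\end{proof}

\begin{lem}\label{lem:info}
If $\delta>\delta_*$, then $\MI(\beta;\mathcal D)/p\to\Psi_*(\delta)$. The same holds if the noise variance depends on $p$ and converges to $\sigma^2$.
\end{lem}

\begin{proof}
The argument is unchanged for a convergent noise variance, so we keep it fixed. Give the statistician the first $i$ observations and also $\sqrt\gamma\,\beta$ plus an independent $N(0,I_p)$ vector. Let $\mathcal I(i,\gamma)$ be the mutual information with $\beta$, and $\mathcal E(i,\gamma)$ the minimum mean squared error, both divided by $p$. Then $\partial_\gamma\mathcal I=\mathcal E/2$ and $\mathcal I(0,\gamma)=\iota(\gamma)$. Also $\mathcal E\le L^2$, and $\mathcal E$ is nonincreasing in $\gamma$. By isotropy, the next response can be predicted with mean squared error $\sigma^2+\mathcal E(i,\gamma)$. The Gaussian law maximizes entropy for a given second moment, so
\begin{equation}\label{eq:inc}
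\mathcal I(i+1,\gamma)-\mathcal I(i,\gamma)\le g\{\mathcal E(i,\gamma)\}/p .
\end{equation}

\emph{Upper bound.} Fix $e\ge0$. Put $h=2g'(e)/p=1/\{p(\sigma^2+e)\}$ and $u_i=u+(n-i)h$, where $u\ge0$. By \eqref{eq:inc} and the concavity of $g$,
\begin{align*}
\mathcal I(i+1,u_{i+1})-\mathcal I(i,u_i)&\le\frac{g\{\mathcal E(i,u_{i+1})\}}p-\frac h2\,\mathcal E(i,u_i)\\
&\le\frac{g(e)-eg'(e)}p+\frac h2\{\mathcal E(i,u_{i+1})-\mathcal E(i,u_i)\}.
\end{align*}
Average over $u\in[0,p^{-1/2}]$. Because $u_i=u_{i+1}+h$ and $0\le\mathcal E\le L^2$, the last difference has average at most $hL^2\sqrt p$. Sum over $i<n$ and use $\mathcal I(n,0)\le\mathcal I(n,u)$. The result is $\mathcal I(n,0)\le\Psi(e,n/p)+O(p^{-1/2})$. Take $e=e_*$.

\emph{Lower bound.} Let $u>\delta_*$. The vector $\hat m_k^t$ is an estimator of $\beta$. Apply Lemmas~\ref{lem:se} and~\ref{lem:scalar} at ratio $u$, and let first $t$ and then $K$ tend to infinity. This gives $\limsup_p\mathcal E(\lfloor up\rfloor,0)\le e_*(u)$. For $\bar\delta>\delta$, \eqref{eq:inc} and Fatou's lemma now give
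\[
\limsup_p\{\mathcal I(\lfloor\bar\delta p\rfloor,0)-\mathcal I(n,0)\}\le\int_\delta^{\bar\delta}g\{e_*(u)\}\,du=\Psi_*(\bar\delta)-\Psi_*(\delta).
\]
Take $\bar\delta$ large. By \eqref{eq:sv}, the design with $\lfloor\bar\delta p\rfloor$ rows satisfies $X^\top X/p\succeq(\sqrt{\bar\delta}-C)^2I_p$ with probability tending to one, where $C$ does not depend on $\bar\delta$. On that event, we can add independent noise to the least squares estimator to make its error covariance $\sigma^2(\sqrt{\bar\delta}-C)^{-2}I_p$. Hence
\[
\liminf_p\mathcal I(\lfloor\bar\delta p\rfloor,0)\ge\iota\{(\sqrt{\bar\delta}-C)^2/\sigma^2\}.
\]
Also $\Psi_*(\bar\delta)\le\Psi(0,\bar\delta)=\iota(\bar\delta/\sigma^2)$. Combining these bounds with \eqref{eq:immse}, we get
\[
\liminf_p\mathcal I(n,0)\ge\Psi_*(\delta)-\log\frac{\sqrt{\bar\delta}}{\sqrt{\bar\delta}-C}.
\]
Let $\bar\delta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
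Put $\gamma_*=\delta/(\sigma^2+e_*)$. We first show that
\begin{equation}\label{eq:marg}
\limsup_p\avg\MI(\beta_j;\mathcal D)\le\iota(\gamma_*).
\end{equation}
Let $1/\theta\ge2$ be an integer, and partition the coordinates into $1/\theta$ blocks of size $\theta p+O(1)$. The coefficients are independent, so for each block $A$,
\begin{equation}\label{eq:block}
\sum_{j\in A}\MI(\beta_j;\mathcal D)\le\MI(\beta_A;\mathcal D)=\MI(\beta;\mathcal D)-\MI(\beta_{A^c};\mathcal D\mid\beta_A).
\end{equation}
The last term is the mutual information of the regression with the columns in $A$ removed. After rescaling, that regression satisfies Assumption~\ref{a2}, with limiting ratio $\delta/(1-\theta)$ and limiting noise variance $\sigma^2/(1-\theta)$. Its function $\phi$ is $\phi_\theta(\gamma)=\phi(\gamma)+\gamma\sigma^2\theta/(1-\theta)$. If $\phi_\theta'(\gamma)\le0$, then $\phi'(\gamma)\le0$, and so $\phi_\theta(\gamma)\le\phi(\gamma)/(1-\theta)\le\delta_*/(1-\theta)$. The reduced regression is therefore above its own threshold.

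Apply Lemma~\ref{lem:info} to it, and rescale the variable $e$ by $1-\theta$. This gives
\[
\frac1p\MI(\beta_{A^c};\mathcal D\mid\beta_A)\to\min_{e\ge0}\Big\{\Psi(e,\delta)-\theta\,\iota\Big(\frac\delta{\sigma^2+e}\Big)\Big\}.
\]
Let $e^{(\theta)}$ attain the minimum. Since $\Psi_*(\delta)\le\Psi(e^{(\theta)},\delta)$, the right side of \eqref{eq:block} is at most $\theta p\,\iota\{\delta/(\sigma^2+e^{(\theta)})\}+o(p)$. Moreover $\Psi(e^{(\theta)},\delta)\le\Psi_*(\delta)+\theta\,\iota(\delta/\sigma^2)$, so Lemma~\ref{lem:scalar} gives $e^{(\theta)}\to e_*$ as $\theta\to0$. Sum over the blocks and let $\theta\to0$ to obtain \eqref{eq:marg}.

Now let $\bar q_j=Q_{\hat r_j,1/\gamma_T}$, which is a function of the data. Then
\[
\E\KL(P_j\,\|\,\bar q_j)=\MI(\beta_j;\mathcal D)-\E\log\frac{d\bar q_j}{d\Pi}(\beta_j).
\]
The function $\log(dQ_{r,1/\gamma_T}/d\Pi)(b)$ is $2L\gamma_T$-Lipschitz in $r$. By \eqref{eq:joint}, the average over $j$ of the last expectation tends to $\iota(\gamma_T)$. Since $\gamma_T\le\gamma_*$, \eqref{eq:marg} and \eqref{eq:immse} give
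\[
\limsup_p\avg\E\KL(P_j\,\|\,\bar q_j)\le\iota(\gamma_*)-\iota(\gamma_T)\le\frac12\log\frac{\gamma_*}{\gamma_T}.
\]
By \eqref{eq:lip}, \eqref{eq:comp} and Lemma~\ref{lem:se}, the average of $\E\,\dTV(\hat q_j,\bar q_j)$ tends to zero. Pinsker's and Jensen's inequalities prove the stated bound. For large $K$, Lemma~\ref{lem:scalar} gives $\lim_Te_T=e_*(\delta_K)=e_*(\delta)+O(1/K)$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Suppose the average distance tends to zero along a subsequence, and restrict $p$ to that subsequence. For random vectors that may depend on $K$ and $T$, write $A\approx A'$ if
\[
\limsup_{K\to\infty}\,\limsup_{T\to\infty}\,\limsup_{p\to\infty}\avg\E\min(1,|A_j-A_j'|)=0 .
\]
If $A$ and $A'$ have bounded coordinates, this is equivalent to the same statement for $\E|A-A'|^2/p$. In that case it implies $R(A)\approx R(A')$, by \eqref{eq:R} and \eqref{eq:sv}.

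Let $m^{\rm vb}$ and $r^{\rm vb}$ be the vectors in \eqref{eq:cavi} at the fixed point, and let $m^*$ be the posterior mean. From the reference iteration, put $r=K^{-1}\sum_kr_k^T$ and $\bar m_j=\eta(r_j,1/\gamma_T)$. By \eqref{eq:comp}, $r\approx\hat r$, and \eqref{eq:joint} also holds for $r$. Note that $\gamma_T$ lies in a compact subset of $(0,\infty)$ that does not depend on $K$ or $T$.

\emph{Step 1: $R(\bar m)\approx r$.} By our supposition and Theorem~\ref{thm:post}, $q_j$ and $Q_{r_j,1/\gamma_T}$ both approach $P_j$ in average total variation. Hence $m^{\rm vb}\approx m^*\approx\bar m$. The measures $Q_{r,\tau}$ lie in an exponential family with bounded statistic $(b,b^2)$. This family is minimal because $\Pi$ has at least three support points. Its natural parameter is therefore a continuous function of its mean parameter, on an open set. The $r_j$ are tight on average by \eqref{eq:joint}, so it follows that $r^{\rm vb}\approx r$. Since $\max_j||X_j|^2/n-1|\prec p^{-1/2}$, we also have $r^{\rm vb}\approx R(m^{\rm vb})\approx R(\bar m)$.

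\emph{Step 2: $m_k^T\approx\bar m$.} By Lemma~\ref{lem:se} and \eqref{eq:joint}, the normalized risks of $\hat m_k^T$ and $\bar m$ both tend to $e_*$ in the iterated limit. So does the risk of $m^*$, because $m^*\approx\bar m$. Now use the identity
\[
\E|\hat m_k^T-m^*|^2=\E|\beta-\hat m_k^T|^2-\E|\beta-m^*|^2
\]
and \eqref{eq:comp}. By symmetry, the resulting bound is the same for every $k$.

\emph{Step 3: computing $R(\bar m)$ directly.} Given $\beta$, the vector $F=\bar m$ is a smooth statistic with all weights equal to $1/K$. Let $B=\tr(D_F)/n$, which is bounded uniformly in $K$ and $T$. For $i\in J_k$, \eqref{eq:key} and \eqref{eq:held} give
\[
y_i-\frac{x_i^\top\bar m}{\sqrt p}=\Big(1-\frac{x_i^\top\tilde D_Fx_i}{n}\Big)\rho_i^T+\frac{x_i^\top(\tilde m_k^T-\tilde F)}{\sqrt p}+O_\prec(p^{-1/4}).
\]
The diagonal matrix $\tilde D_F$ is bounded and independent of $x_i$, and $\kappa_p\to0$. So $x_i^\top\tilde D_Fx_i/n-B\to0$ in $L^2$. By sub-Gaussianity, this difference and $\tilde\rho_i^T$ have bounded moments of all orders. Hence $(x_i^\top\tilde D_Fx_i/n-B)\rho_i^T\to0$ in $L^2$. The second term has mean square $\E|m_k^T-\bar m|^2/p+o(1)$, which is negligible by Step 2. Thus
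\[
\frac1n\E\big|y-X\bar m/\sqrt p-(1-B)\rho^T\big|^2
\]
vanishes in the iterated limit. Multiply the vector inside by $(\sqrt p/n)X^\top$, and use \eqref{eq:sv} and the identity $(\sqrt p/n)X^\top\rho^T=r-K^{-1}\sum_km_k^T$. We obtain
\[
R(\bar m)\approx\bar m+(1-B)(r-\bar m).
\]
The fewer than $K$ discarded observations, if there are any, change $R(\bar m)$ by only $O_\prec(1)$.

Steps 1 and 3 imply $B(r-\bar m)\approx0$. This is impossible. By \eqref{eq:joint}, there is a constant $c_0>0$, independent of $K$ and $T$, such that $p^{-1}\sum_j\Pb(|r_j|\ge L+1)\ge c_0$ for large $p$. On those events, $|r_j-\bar m_j|\ge1$. By \eqref{eq:joint} and Markov's inequality, with probability at least $1-c_0/2$, half of the $|r_j|$ lie below a constant independent of $K$ and $T$. The derivative $\partial_r\eta$ is positive and continuous, so on that event $B\ge c_1$ for another such constant $c_1>0$. Therefore
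\[
\avg\Pb\{B|r_j-\bar m_j|\ge c_1\}\ge c_0/2
\]
for all $K$, $T$ and large $p$, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Barbier et al.(2020)]{barbier} Barbier, J., Macris, N., Dia, M., and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans. Inf. Theory}, 66:4270--4303.

\bibitem[Bayati et al.(2015)]{blm} Bayati, M., Lelarge, M., and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 25:753--822.

\bibitem[Bayati and Montanari(2011)]{bm} Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 57:764--785.

\bibitem[Blei et al.(2017)]{blei} Blei, D.~M., Kucukelbir, A., and McAuliffe, J.~D. (2017). Variational inference: A review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112:859--877.

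\bibitem[Celentano et al.(2023a)]{cflm} Celentano, M., Fan, Z., Lin, L., and Mei, S. (2023a). Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models. arXiv:2311.08442.

\bibitem[Celentano et al.(2023b)]{cmw} Celentano, M., Montanari, A., and Wei, Y. (2023b). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 51:2194--2220.

\bibitem[Chen et al.(2011)]{cgs} Chen, L.~H.~Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[Chernozhukov et al.(2018)]{cherno} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68.

\bibitem[Donoho et al.(2009)]{dmm} Donoho, D.~L., Maleki, A., and Montanari, A. (2009). Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci.}, 106:18914--18919.

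\bibitem[Dudeja et al.(2022)]{dsl} Dudeja, R., Sen, S., and Lu, Y.~M. (2022). Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

\bibitem[El Karoui(2018)]{elkaroui} El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170:95--175.

\bibitem[Ghorbani et al.(2019)]{ghorbani} Ghorbani, B., Javadi, H., and Montanari, A. (2019). An instability in variational inference for topic models. In \emph{International Conference on Machine Learning}.

\bibitem[Gorini et al.(2026)]{gorini} Gorini, N., Jones, C., Kunisky, D., and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

\bibitem[Guo et al.(2005)]{gsv} Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51:1261--1282.

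\bibitem[Guo et al.(2011)]{gwsv} Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 57:2371--2385.

\bibitem[Jiang et al.(2025)]{jiang} Jiang, K., Mukherjee, R., Sen, S., and Sur, P. (2025). A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. \emph{Ann. Statist.}, 53.

\bibitem[Krzakala et al.(2014)]{krzakala} Krzakala, F., Manoel, A., Tramel, E.~W., and Zdeborov\'a, L. (2014). Variational free energies for compressed sensing. In \emph{IEEE International Symposium on Information Theory}.

\bibitem[Liu and Li(2025)]{liuli} Liu, J. and Li, M. (2025). Bend to mend: Toward trustworthy variational Bayes with valid uncertainty quantification. arXiv:2512.22655.

\bibitem[Ma and Ping(2017)]{maping} Ma, J. and Ping, L. (2017). Orthogonal AMP. \emph{IEEE Access}, 5:2020--2033.

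\bibitem[Manoel et al.(2017)]{manoel} Manoel, A., Krzakala, F., Tramel, E.~W., and Zdeborov\'a, L. (2017). Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing. In \emph{Allerton Conference on Communication, Control, and Computing}.

\bibitem[Montanari and Tse(2006)]{montse} Montanari, A. and Tse, D. (2006). Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula). In \emph{IEEE Information Theory Workshop}.

\bibitem[Qiu(2023)]{qiu} Qiu, J. (2023). Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Rangan(2010)]{rangan10} Rangan, S. (2010). Estimation with random linear mixing, belief propagation and compressed sensing. In \emph{Conference on Information Sciences and Systems}.

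\bibitem[Rangan et al.(2019)]{vamp} Rangan, S., Schniter, P., and Fletcher, A.~K. (2019). Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 65:6664--6684.

\bibitem[Reeves and Pfister(2019)]{reeves} Reeves, G. and Pfister, H.~D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inf. Theory}, 65:2252--2283.

\bibitem[S\'aenz and Sur(2026)]{saenz} S\'aenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

\bibitem[Syring and Martin(2019)]{syring} Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika}, 106:479--486.

\bibitem[Vehtari et al.(2020)]{vehtari} Vehtari, A., Gelman, A., Sivula, T., et al. (2020). Expectation propagation as a way of life: A framework for Bayesian inference on partitioned data. \emph{J. Mach. Learn. Res.}, 21(17):1--53.

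\bibitem[Vershynin(2012)]{vershynin} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press.

\bibitem[Wang et al.(2024)]{wzf} Wang, T., Zhong, X., and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 34:3943--3994.

\bibitem[Yang et al.(2020)]{yang} Yang, Y., Pati, D., and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. \emph{Ann. Statist.}, 48:886--905.

\end{thebibliography}

\end{document}
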